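# Sharp Bounds on the Benefit of Adaptivity for Worst-Case Mean Estimation under Sampling Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Population means are often estimated from samples that cannot be chosen freely. A recent framework in learning theory evaluates such estimates on worst-case data, but it requires the sample to be independent of the data values. Adaptive designs instead use the values seen so far to decide where to sample next. We ask: Under an arbitrary constraint on the sample, by how much can adaptivity reduce the worst-case mean squared error?

We determine the answer in two regimes. For $n$ bounded values, the largest possible reduction is a factor of order $\log n$. For values with a bounded $q$th moment, $2\le q<\infty$, it is exactly $(\mathbb E|G|^q)^{2/q}$, where $G$ is standard normal. In both regimes, a nonadaptive linear estimator comes within the stated factor of every adaptive scheme, and two rounds of sampling suffice to show that the factor is sharp. The logarithmic gap already occurs for snowball sampling on a directed graph with a fixed sample size.

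## 1 Introduction

Estimating the mean of a finite population is a basic task in surveys, audits, and the evaluation of learned models. Access to the population is usually restricted. Units may come in clusters that are expensive to open, or may be reachable only through referrals, as in snowball sampling.

Chen, Valiant, and Valiant [4] proposed to evaluate estimators in such settings by their expected error over the sampling process, on worst-case bounded values. They asked which processes allow vanishing or inverse polynomial error, and whether some variants of snowball sampling are significantly better than others. Their model excludes one long-studied class of variants, in which the observed values steer the sampling [15, 16]. This leaves a basic question open: How much can such adaptivity reduce the worst-case error?

We formulate the question for an arbitrary family of permitted samples, and compare the best adaptive scheme with the best nonadaptive one. Both may be randomized and may use nonlinear estimators. For bounded values, we show that the largest ratio of their risks is $\Theta(\log n)$. Under a $q$th moment bound, we show that its supremum is exactly
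$$\gamma_q^2\equiv(\mathbb E|G|^q)^{2/q},\qquad G\sim\mathcal N(0,1).$$
This constant is $1$ at $q=2$ and $\sqrt3$ at $q=4$, and it is asymptotic to $q/e$.

The upper bounds are short and combine known ideas about Gaussian priors. One might expect their factors to be artifacts of rescaling a Gaussian to meet the bound on the data. Our main contribution is to show that they are not. We construct constraints under which an adaptive scheme gains the full factor against every admissible population.

### 1.1 Related work

For a given value-independent design, a semidefinite program yields an estimator within $\pi/2$ of the best one that is linear in the observed values [4]. Brown-Cohen [3] gives faster algorithms, treats $\ell_2$-bounded data, and finds a condition that forces constant error. Neither paper considers value-dependent sampling. In survey statistics, it is classical that Bayes optimal designs can be adaptive [2, 18]. Those gains refer to a specified prior and do not imply a gain in the worst case.

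Information-based complexity studies adaptivity when only the number of observations is constrained. It does not help deterministic algorithms estimate a linear functional on a symmetric convex set [1]. The corresponding question for randomized algorithms [11] was settled for the mean by Heinrich [8], in the work closest to ours. His polynomial gap uses mixed-norm balls with an exponent below two. To our knowledge, no unbounded gap was known for the class of all bounded populations under any constraint on the sample, nor was a sharp constant known for any $q>2$.

Our proofs use several existing techniques.

- Adaptivity is useless under Gaussian priors [17], and this fact yields lower bounds for randomized algorithms [7].
- A rescaled Gaussian prior certifies linear estimators up to a logarithmic factor [9].
- Chi and Ipsen [5] express the effect of a rank deficient sample on least squares through a bias projector, which we use in Section 3.
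- Signs of Gaussians turn a covariance into bounded data, as in [10].
- Tracking cluster means down a tree comes from selective prediction [6, 12], where a second moment argument gives error $1/k$ on $k$ levels. We replace the second moment by a $k$th moment, realize the resulting change of measure by adaptive sampling, and obtain $1/k^2$.

### 1.2 Overview

Section 2 defines the problem, and Section 3 proves the upper bounds. Section 4 introduces the constraint behind all of our separations and reduces its analysis to a prediction problem on one tree. Sections 5 and 6 solve that problem for bounded values and bounded moments, respectively. Section 7 transfers the logarithmic gap to snowball sampling.

## 2 Constrained Mean Estimation

We fix notation and then define the schemes and their risks.

### 2.1 Preliminaries

A population is a vector $y\in\mathbb R^n$ with mean $\bar y=b^Ty$, where $b\equiv\mathbf 1/n$. The mean over a subset $c\subseteq[n]$ is $\bar y_c$. We write $\|\cdot\|$ for the Euclidean norm, $X^\dagger$ for the Moore–Penrose inverse, and
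$$|y|_q\equiv\Big(\frac1n\sum_i|y_i|^q\Big)^{1/q},\qquad |y|_\infty\equiv\max_i|y_i|.$$

We use three standard facts.

1. If $(\eta,g)$ is jointly Gaussian, $\mathbb E\eta=0$, and $g$ has density $f$, then $\mathbb E[\eta\operatorname{sign}(g)]=2f(0)\operatorname{Cov}(\eta,g)$.
2. If $N$ of the numbers $r_1,\dots,r_L$ are sampled uniformly without replacement, their average has variance at most $\frac{L-N}{N(L-1)}\cdot\frac1L\sum_i r_i^2$.
3. (Marcinkiewicz–Zygmund.) For $q\ge2$ and centered i.i.d. variables $\xi_i$, we have $\mathbb E|\frac1m\sum_{i\le m}\xi_i|^q\le C_qm^{-q/2}\,\mathbb E|\xi_1|^q$.

Here and below, $C_q$ depends only on $q$ and may change between occurrences.

### 2.2 Constraints and schemes

A *constraint* is a nonempty family $\mathcal F$ of subsets of $[n]$ that is closed under taking subsets and does not contain $[n]$.

An *adaptive scheme* queries coordinates of $y$ one at a time, stops, and reports an estimate $\hat\mu$. Every decision is a measurable function of the earlier answers and of internal randomness that is independent of $y$. The queried set $A$ must always belong to $\mathcal F$.

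The scheme is *nonadaptive* if $A$ depends only on the internal randomness. It is *linear* if, in addition, $\hat\mu=a^Ty$ for a vector $a$ that is supported on $A$ and depends only on the internal randomness. These are the semilinear estimators of [4], together with a choice of design.

### 2.3 Minimax risks

For $2\le q<\infty$, let $\mathcal M_q$ be the set of laws of random populations with $\mathbb E|y|_q^q\le1$. The coordinates may be arbitrarily dependent. Let $\mathcal M_\infty$ be the set of laws on $[-1,1]^n$.

The risk of a scheme is the supremum of $\mathbb E(\hat\mu-\bar y)^2$ over $\mathcal M_q$. For $q=\infty$, this is the worst-case expected error of [4]. Taking infima over adaptive, nonadaptive, and linear schemes defines
$$R_q^{\rm ad}\le R_q^{\rm na}\le R_q^{\rm lin}.$$
Reporting zero has risk at most one. On independent random signs, every scheme leaves at least one sign unseen. Hence
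$$n^{-2}\le R_q^{\rm ad}\le1.\tag{1}$$

## 3 Upper Bounds from the Bias Projector

Let $X\in\mathbb R^{n\times n}$ have rows $x_i^T$, and let $S_A$ select the rows in $A$. The *bias projector* [5]
$$P_A\equiv(S_AX)^\dagger(S_AX)$$
is the orthogonal projector onto the span of the sampled rows, with $P_\emptyset=0$. If $g=X\theta$, then the minimum norm solution computed from the sample is $(S_AX)^\dagger S_Ag=P_A\theta$, whatever the rank of $S_AX$.

Let $\mathcal X_q$ consist of the matrices whose vector of row norms has $|\cdot|_q$ at most one. Define
$$V_q\equiv\max_{X\in\mathcal X_q}\ \min_{A\in\mathcal F}\ \|(I-P_A)X^Tb\|^2 .$$
For $q=\infty$, this is the semidefinite program of [4] with the design optimized as well. We compare $V_q$ first with linear schemes and then with adaptive ones.

**Lemma 1 (Linear schemes).** *For $2\le q\le\infty$, we have $R_q^{\rm lin}\le V_q$.*

*Proof.* The set $\mathcal C\equiv\{XX^T:X\in\mathcal X_q\}$ is compact and convex because $q/2\ge1$. By Jensen's inequality, it contains $\mathbb E[yy^T]$ for every law in $\mathcal M_q$.

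Let $\mathcal D$ be the convex hull of the matrices $(a-b)(a-b)^T$ with $\operatorname{supp}(a)\in\mathcal F$. Each $D\in\mathcal D$ describes a linear scheme with mean squared error $\operatorname{trace}(D\,\mathbb E[yy^T])$. The minimax equality holds for a bilinear form on two convex sets, one of them compact [13]. Therefore
$$R_q^{\rm lin}\le\max_{C\in\mathcal C}\inf_{D\in\mathcal D}\operatorname{trace}(DC)=\max_{X\in\mathcal X_q}\min_{A\in\mathcal F}\min_{\operatorname{supp}(a)\subseteq A}\|X^Ta-X^Tb\|^2,$$
where the maximum is attained by upper semicontinuity. The vectors $X^Ta$ fill the range of $P_A$, so the right side is $V_q$. ∎

**Lemma 2 (Adaptive schemes on Gaussian data).** *Run an adaptive scheme on $g=X\theta$, where $\theta\sim\mathcal N(0,I)$. Given the internal randomness and the answers, $\bar g$ is normal with variance $\|(I-P_A)X^Tb\|^2$.*

*Proof.* We show by induction that the conditional law of $\theta$ is $\mathcal N(P_A\theta,I-P_A)$, where $A$ is the set queried so far. This holds for $A=\emptyset$.

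The decision to stop and the next index $i$ are determined by what is already known. Put $u=(I-P_A)x_i$. The next answer is a known number plus $u^T\theta$. If $u=0$, neither the law nor the projector changes. Otherwise, conditioning on $u^T\theta$ replaces $P_A$ by $P_A+uu^T/\|u\|^2=P_{A\cup\{i\}}$. The lemma follows since $\bar g=(X^Tb)^T\theta$. ∎

**Theorem 3 (Upper bounds).** *For every constraint and $2\le q<\infty$,*
$$R_q^{\rm lin}\le V_q\le\gamma_q^2\,R_q^{\rm ad}.$$
*For bounded values, with $R\equiv R_\infty^{\rm ad}$,*
$$R_\infty^{\rm lin}\le V_\infty\le5R\ln(e/R)\le5(1+2\ln n)\,R.$$

*Proof.* Let $X$ attain $V_q$, and let $g=X\theta$. By Lemma 2, every adaptive scheme estimates $\bar g$ with mean squared error at least $V_q$. For finite $q$, the law of $g/\gamma_q$ belongs to $\mathcal M_q$. Together with Lemma 1, this proves the first claim.

For $q=\infty$, let $y_i$ be $g_i/t$ clipped to $[-1,1]$. Since $\operatorname{Var}(g_i)\le1$,
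$$\mathbb E(g_i-ty_i)^2\le\frac{2}{\sqrt{2\pi}}\int_0^\infty s^2e^{-(t+s)^2/2}\,ds\le e^{-t^2/2}.$$
A scheme for $y$, with its output multiplied by $t$, is a scheme for $g$. The triangle inequality in $L_2$ gives
$$\sqrt{V_\infty}\le t\sqrt R+e^{-t^2/4}.$$
Take $t^2=2\ln(e/R)\ge2$. Then $V_\infty\le R(t+e^{-1/2})^2\le5R\ln(e/R)$. The last inequality follows from (1). ∎

Theorem 3 shows that along any sequence of constraints, adaptive schemes attain vanishing error on bounded data if and only if $V_\infty\to0$. Likewise, they attain inverse polynomial error if and only if $V_\infty$ is inverse polynomial. The remaining sections show that the factors in Theorem 3 are sharp.

## 4 A Hierarchical Constraint

Fix integers $k,Q\ge2$, $M\ge1$, and $1\le m<n_0$. The population consists of $M+1$ *trees*, numbered $0,\dots,M$. Each tree is a cluster of depth zero. A cluster of depth $j<k$ splits into $Q$ equal children of depth $j+1$, and a cluster of depth $k$ contains $n_0$ units. Thus $n=(M+1)Q^kn_0$. We write $j(c)$ for the depth of a cluster $c$.

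A set $A$ belongs to the *hierarchical constraint* $\mathcal F$ if there is a family $\mathcal H$ of disjoint clusters with
$$|A\cap c|\le m\quad\text{for all }c\in\mathcal H,\qquad\text{and}\qquad\sum_{c\in\mathcal H}Q^{-2j(c)}\ge1.\tag{2}$$
A scheme must therefore leave some clusters hidden, apart from $m$ probes in each. It may hide a few large clusters or many small ones. A cluster of depth $j$ has weight $Q^{-j}/(M+1)$ in $\bar y$, so we scale all risks by $(M+1)^2$.

### 4.1 Nonadaptive risk

We use a population of signs whose variation is spread evenly over the depths.

**Lemma 4 (Nonadaptive lower bound).** *Let $0<\Theta<\pi/2$ and $\delta=\Theta/(k+1)$. For $2\le q\le\infty$,*
$$(M+1)^2R_q^{\rm na}\ \ge\ \frac{2\delta}{\pi}\cdot\frac{(1-\delta\tan\Theta)(1-m/n_0)^2}{1+m\delta/(1-\sin\Theta)} .$$

*Proof.* Put $t_j=\sin(j\delta)$, $\tau_j^2=t_{j+1}-t_j\le\delta$, and $\rho^2=1-\sin\Theta$. Attach independent standard normals $G_c$ and $G_i$ to all clusters and units. Define
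$$g_i=\sum_{c\ni i}\tau_{j(c)}G_c+\rho G_i,\qquad y_i=\operatorname{sign}(g_i).$$
The law of $y$ belongs to every $\mathcal M_q$.

Fix the internal randomness of a nonadaptive scheme. This fixes $A$ and a family $\mathcal H$ as in (2). Let $\mathcal U$ collect the variables of the clusters that are not contained in any member of $\mathcal H$. For $c\in\mathcal H$, set
$$\eta_c=G_c-\frac{\tau_{j(c)}}{\rho}\sum_{i\in A\cap c}G_i.$$
The $\eta_c$ are independent and have variance at most $1+m\delta/\rho^2$. Moreover, $\operatorname{Cov}(\eta_c,g_i)$ equals $\tau_{j(c)}$ if $i\in c\setminus A$ and is zero otherwise. In particular, the $\eta_c$ are independent of $(\mathcal U,g_A)$.

Let $c\in\mathcal H$ have depth $j$, and let $u_c\sim\mathcal N(0,t_j)$ be the contribution of its strict ancestors to $g_i$ for $i\in c$. Given $\mathcal U$, each such $g_i$ has law $\mathcal N(u_c,1-t_j)$. By Fact 1, for $i\in c\setminus A$,
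$$\mathbb E[\eta_cy_i\mid\mathcal U]=w_c\equiv\frac{2\tau_j}{\sqrt{2\pi(1-t_j)}}\exp\Big(-\frac{u_c^2}{2(1-t_j)}\Big).$$
For all other $i$, this conditional expectation is zero. A Gaussian integral gives
$$\mathbb Ew_c^2=\frac{2\tau_j^2}{\pi\sqrt{1-t_j^2}}\ge\frac{2\delta}\pi\cdot\frac{\cos((j+1)\delta)}{\cos(j\delta)}\ge\frac{2\delta}\pi(1-\delta\tan\Theta).\tag{3}$$

Now let $H=\sum_{c\in\mathcal H}Q^{-j(c)}w_c\eta_c$ and $\Sigma=\sum_{c\in\mathcal H}Q^{-2j(c)}\,\mathbb Ew_c^2$. The preceding facts imply
$$\mathbb E[H\hat\mu]=0,\qquad(M+1)\,\mathbb E[H\bar y]\ge\Big(1-\frac m{n_0}\Big)\Sigma,\qquad\mathbb EH^2\le\Big(1+\frac{m\delta}{\rho^2}\Big)\Sigma.$$
By the Cauchy–Schwarz inequality,
$$(M+1)^2\,\mathbb E(\hat\mu-\bar y)^2\ge\frac{(1-m/n_0)^2}{1+m\delta/\rho^2}\,\Sigma .$$
Bound $\Sigma$ by (2) and (3), and average over the internal randomness. ∎

Lemma 4 gives a scaled risk of order at least $1/k$ when $m\le\min(k,n_0/2)$, regardless of the number of trees. An adaptive scheme, in contrast, can search many trees for rare clusters whose means are unusually predictable.

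### 4.2 A two-round scheme

A *local rule* acts on one tree. Independently of the data, it randomly selects a cluster $c$ and at most $m$ probes in $c$. It sees the probes and all units of the tree outside $c$. It then outputs a prediction of $\bar y_c$ and a label $\ell\in[D]$, possibly at random. The label must determine the depth of $c$. The *residual* $r$ is $\bar y_c$ minus the prediction.

For fixed $y$, let $\mathbb P_y$ and $\mathbb E_y$ refer to running the rule on a uniformly random tree among $1,\dots,M$. For $0<\alpha\le1/D$, define
$$v_\alpha(y)\equiv\min\big\{\mathbb E_y[r^2\mid\ell=l]\ :\ \mathbb P_y(\ell=l)\ge\alpha\big\}.$$
This is the prediction error of the best label that is not too rare. The next lemma converts it into an error for the population mean. We write $\bar y_0$ for the mean of tree $0$.

**Lemma 5 (From local rules to schemes).** *Let $0<\varepsilon\le1$, $K\ge1$, and $M\ge M_0\equiv Q^{2k}\big(34K/(\alpha\varepsilon)\big)^3$. Every local rule yields a two-round scheme for the hierarchical constraint such that, for all $y\in\mathbb R^n$,*
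$$(M+1)^2\,\mathbb E(\hat\mu-\bar y)^2\le v_\alpha(y)+\varepsilon+\frac{\varepsilon M_0}{M}\,\bar y_0^2+\frac4\alpha\,\mathbb E_y(r^2-K)_+ .$$

*Proof.* In the first round, run the rule independently on trees $1,\dots,M$. An independent fair coin makes each of them a *training* tree or a *reserve* tree. Query training trees completely, so that their residuals are known. In reserve trees, query only what the rule needs. Leave tree $0$ untouched.

For each label $l$, put
$$p_l=\mathbb P_y(\ell=l),\qquad e_l=\mathbb E_y[\mathbf 1\{\ell=l\}\min(r^2,K)].$$
Let $\hat p_l$ and $\hat e_l$ be $2/M$ times the corresponding sums over training trees. Define $\tilde p_l$ and $\tilde e_l$ in the same way from reserve trees. The scheme knows all four except $\tilde e_l$. Call $l$ *eligible* if $\hat p_l,\tilde p_l\ge\alpha/2$.

The second round has two cases.

- If no label is eligible, query the rest of trees $1,\dots,M$ and estimate $\bar y_0$ by zero. Tree $0$ witnesses (2), and the scaled squared error is $\bar y_0^2$.
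- Otherwise, choose an eligible label $l$ minimizing $\hat e_l/\hat p_l$. Let $j$ be its depth and $N=Q^{2j}$. There are $L\ge\alpha M/4$ reserve trees with this label. Pick $N$ of them uniformly, keep their selected clusters hidden, and query everything else. These clusters witness (2). Estimate each hidden mean by its prediction plus the average residual of the other $L-N$ trees.

In the second case, let $\bar r_N$ and $\bar r_L$ be the average residuals of the $N$ picked trees and of all $L$ trees. Then
$$(M+1)(\bar y-\hat\mu)=\sqrt N\,\frac{L}{L-N}\,(\bar r_N-\bar r_L).$$
By Fact 2, its mean square given the first round is at most
$$\Big(1-\frac NL\Big)^{-2}\Big(\frac{\tilde e_l}{\tilde p_l}+\frac4{\alpha M}\sum_{\text{reserve trees}}(r^2-K)_+\Big).\tag{4}$$
The bound on $M$ gives $N/L\le\varepsilon/(16K)$, so the leading factor is at most $1+\varepsilon/(4K)\le2$. The sum in (4) therefore contributes at most $\frac4\alpha\mathbb E_y(r^2-K)_+$ in expectation. Since $\tilde e_l/\tilde p_l\le K$, the other part of (4) is at most $\tilde e_l/\tilde p_l+\varepsilon/4$.

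It remains to bound $\tilde e_l/\tilde p_l$. Put $\zeta=\alpha\varepsilon/(48K)$. Let $\mathcal G$ be the event that, for every label, $\hat p_l,\tilde p_l$ are within $\zeta$ of $p_l$ and $\hat e_l,\tilde e_l$ are within $K\zeta$ of $e_l$. These are averages of $M$ independent variables in $[0,2]$ or $[0,2K]$. Chebyshev's inequality and $D\le1/\alpha$ give
$$\mathbb P(\mathcal G^c)\le\frac{4D}{M\zeta^2}\le\frac{\varepsilon}{4K}\cdot\frac{M_0}M .$$

On $\mathcal G$, the label attaining $v_\alpha(y)$ is eligible. Also, for every eligible label, both empirical ratios are within $4K\zeta/\alpha=\varepsilon/12$ of $e_l/p_l$. The chosen label thus satisfies $\tilde e_l/\tilde p_l\le v_\alpha(y)+\varepsilon/4$. On $\mathcal G^c$, this ratio or the error of the first case contributes at most $(K+\bar y_0^2)\,\mathbb P(\mathcal G^c)$. Adding the terms proves the claim. ∎

Both of our local rules are analyzed through the same martingale. Fix $y$, pick a uniformly random unit from trees $1,\dots,M$, and let $Z_j$ be the mean of its cluster of depth $j$. Then $Z_0,\dots,Z_k$ is a martingale, with increments $\Delta_j\equiv Z_j-Z_{j-1}$.

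## 5 The Gap for Bounded Values

The increments of a bounded martingale can have mean square of order $1/k$ at each of $k$ steps. On a binary tree, however, increments of that size cannot persist along paths that keep moving upward. Our first rule uses its probes to favor such paths.

**Theorem 6 (Bounded values).** *There is an absolute constant $c_0>0$ such that, for every $n\ge2$,*
$$c_0\ln n\ \le\ \max_{\mathcal F}\frac{R_\infty^{\rm na}}{R_\infty^{\rm ad}}\ \le\ 5(1+2\ln n),$$
*where the maximum is over constraints on $[n]$. The lower bound holds with a two-round scheme.*

*Proof.* The upper bound is in Theorem 3. For the lower bound, take the hierarchical constraint with $Q=2$, $m=k$, and $n_0=2k$. Lemma 4 with $\Theta=\pi/6$ gives
$$(M+1)^2R_\infty^{\rm na}\ge\frac1{3(k+1)}\cdot\frac{0.89}{4(1+\pi/3)}\ge\frac1{42k}.\tag{5}$$

Consider the following local rule.

1. Choose $j$ uniformly from $\{1,\dots,k\}$, and choose a uniformly random cluster $c$ of depth $j$.
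2. Draw $k$ independent uniform units $i_1,\dots,i_k$ from the parent of $c$. Those that fall in $c$ are the probes.
3. Accept with probability $\prod_{h=1}^k(2+y_{i_h})/3$, after clipping any value outside $[-1,1]$. The label records $j$ and whether the rule accepted.
4. Predict $\bar y_c$ by the mean of the sibling of $c$.

Fix $y\in[-1,1]^n$. At depth $j$, the residual is $2\Delta_j$. Given the cluster, the acceptance probability is $3^{-k}(2+Z_{j-1})^k$.

Define $\Phi_j=\mathbb E(2+Z_j)^k$. Since $\Phi_0\ge1$ and $\Phi_k\le3^k$, some $j\ge1$ satisfies $\Phi_j\le3\Phi_{j-1}$. Fix this $j$, and put $w=2+Z_{j-1}\in[1,3]$. Given the parent cluster, $\Delta_j$ is symmetric because $Q=2$. The odd terms of the binomial expansion of $(w+\Delta_j)^k$ thus have mean zero, and the even terms are nonnegative. Hence
$$2\Phi_{j-1}\ge\Phi_j-\Phi_{j-1}\ge\binom k2\mathbb E[w^{k-2}\Delta_j^2]\ge\frac19\binom k2\mathbb E[w^k\Delta_j^2].$$
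The label $(j,\text{accept})$ has probability at least $\alpha\equiv3^{-k}/k$. Therefore
$$v_\alpha(y)\le\frac{4\,\mathbb E[w^k\Delta_j^2]}{\mathbb E[w^k]}\le\frac{144}{k(k-1)}\le\frac{288}{k^2}.$$

Apply Lemma 5 with $K=4$, $\varepsilon=k^{-2}$, and $M=M_0=4^k(136k^33^k)^3$. Its last term vanishes because $|r|\le2$. The two-round scheme has risk at most
$$R_0\equiv\frac{290}{k^2(M+1)^2}.\tag{6}$$
By (5) and (6), the ratio of the risks is at least $k/12180$. The population has $(M+1)2^{k+1}k\le e^{Ck}$ units for an absolute constant $C$.

For general $n$, use the largest $k$ whose population fits, and allow the remaining units to be queried freely. The adaptive scheme queries all of them, and the lower bound sets them to zero. Both risk bounds are multiplied by the same factor. The finitely many $n$ for which no $k$ fits are covered by decreasing $c_0$. ∎

By (1), these examples also satisfy $R_\infty^{\rm na}\ge c\,R\ln(e/R)$ with $R=R_\infty^{\rm ad}\to0$ and an absolute constant $c>0$. The form of Theorem 3 that does not involve $n$ is therefore sharp up to a constant as well.

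## 6 The Gap for Bounded Moments

For finite $q$ we obtain the exact constant. If the martingale has small increments whose variance is at least $\sigma^2/k$ at every step and location, then its $q$th moment is asymptotically at least that of $\sigma G$. A martingale could avoid this conclusion through rare large jumps. Our second rule uses its probes to detect and estimate those jumps.

Fix $2<q<\infty$. For large $k$, take
$$Q=n_0=k,\qquad m=\lceil k^{(q+2)/(2q)}\rceil,\qquad h=k^{-1/8}.$$
Then $m/k\to0$ and $kh^{2-q}m^{-q/2}\to0$. Partition $[-k,k]$ into finitely many intervals of length at most $h$. These intervals and the complement of $[-k,k]$ are the *cells*.

The rule chooses $j$ uniformly from $\{1,\dots,k\}$, a uniformly random cluster $c$ of depth $j$, and $m$ independent uniform probes in $c$. Let $z$ be the mean of the siblings of $c$. The rule predicts $z$ if the probe average is within $2h$ of $z$, and predicts the probe average otherwise. Its label records $j$ and the cell containing $z$. With $D$ labels, we set $\alpha=1/(kD)$.

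**Lemma 7 (Gaussian comparison).** *Let $s^q$ be the average of $|y_i|^q$ over trees $1,\dots,M$. There are numbers $\varepsilon_k\to0$, independent of $M$ and $y$, such that*
$$k\,v_\alpha(y)\le\frac{s^2}{\gamma_q^2}+\varepsilon_k(1+s^q).$$
*Moreover, $\mathbb E_y|r|^q\le C_q(1+s^q)$.*

*Proof.* We first bound the residuals, then compare the martingale with a Gaussian by Lindeberg's replacement method.

*Residuals.* We have $\sum_j\mathbb E\Delta_j^2\le s^2$ and $\mathbb E|Z_k|^q\le s^q$. At depth $j$, the sibling mean is $z_j=Z_{j-1}-\Delta_j/(k-1)$. Thus $Z_j-z_j=\kappa\Delta_j$ with $\kappa=k/(k-1)$. Let $\xi_j$ be the probe average minus $Z_j$. Fact 3, applied within each cluster, gives $\mathbb E|\xi_j|^q\le C_qm^{-q/2}s^q$.

The residual $r_j$ equals $\kappa\Delta_j$ if $|\kappa\Delta_j+\xi_j|\le2h$, and equals $-\xi_j$ otherwise. In both cases $|r_j|\le2h+|\xi_j|$, which proves the last claim.

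Put $d_j=\min(\Delta_j^2,9h^2)$. If $|\xi_j|\le h$, then either $|r_j|=\kappa|\Delta_j|\le3h$ or $|r_j|\le h<\kappa|\Delta_j|$. If $|\xi_j|>h$, then $|r_j|\le3|\xi_j|$. Consequently,
$$r_j^2\le\kappa^2d_j+9h^{2-q}|\xi_j|^q.\tag{7}$$

Write $v=v_\alpha(y)$. Labels of probability below $\alpha$ have total probability at most $1/k$, and every other label has mean squared residual at least $v$. Let $W_j:\mathbb R\to[0,\lambda]$ be constant on cells. Summing over the labels with these weights and using (7) gives
$$\kappa^2\sum_{j=1}^k\mathbb E[W_j(z_j)d_j]+o(1)\,\lambda s^q\ \ge\ kv\Big(\frac1k\sum_{j=1}^k\mathbb EW_j(z_j)-\frac\lambda k\Big),\tag{8}$$
where $o(1)$ depends only on $k$ and $q$. Taking $W_j=1$ yields
$$kv\le\kappa^3s^2+o(1)\,s^q.\tag{9}$$

*Reduction to a limit.* Suppose the first claim fails. Then there are $\varepsilon>0$ and populations, along a sequence $k\to\infty$, with $kv>s^2/\gamma_q^2+\varepsilon(1+s^q)$. By (9) and $q>2$, both $s$ and $kv$ stay bounded. Pass to a subsequence on which $s\to s_*$ and $kv\to\sigma^2$. Then $\sigma\gamma_q>s_*$. We derive a contradiction.

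Let $\phi$ be even, with $\phi(0)=\phi'(0)=0$. Suppose that $\phi''$ is Lipschitz and compactly supported, and that $0\le\phi''(x)\le q(q-1)|x|^{q-2}$. Let $\lambda$ bound both $\phi''$ and its Lipschitz constant. Define
$$f_j(x)=\mathbb E\,\phi\big(x+\sigma\sqrt{1-j/k}\;G\big).$$
Each $f_j$ is even and convex, and $f_j''$ is $\lambda$-Lipschitz with values in $[0,\lambda]$.

On each cell, let $W_j$ be the infimum of $f_j''$ over that cell. Since $|\Delta_j|d_j\le3h\Delta_j^2$,
$$W_j(z_j)d_j\le f_j''(Z_{j-1})d_j+3\lambda h\Delta_j^2.$$
In the other direction,
$$\mathbb EW_j(z_j)\ge\mathbb Ef_j''(Z_{j-1})-\lambda\Big(h+\frac{\mathbb E|\Delta_j|}{k-1}+\mathbb P(|z_j|>k)\Big).$$
The term in parentheses tends to zero uniformly in $j$, because $\mathbb E|\Delta_j|\le s$ and $\mathbb E|z_j|\le s$. Inserting both bounds into (8) gives
$$\sum_{j=1}^k\mathbb E\Big[f_j''(Z_{j-1})\Big(d_j-\frac{\sigma^2}k\Big)\Big]\ge-o(1).\tag{10}$$

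*Replacement.* By convexity, $f_j(x+\Delta)-f_j(x)-f_j'(x)\Delta$ does not increase when $\Delta$ is clipped to $[-3h,3h]$. Taylor's theorem at the clipped increment gives
$$f_j(Z_j)\ge f_j(Z_{j-1})+f_j'(Z_{j-1})\Delta_j+\tfrac12f_j''(Z_{j-1})d_j-\lambda h\Delta_j^2.$$
Taylor's theorem also gives
$$f_{j-1}(x)=\mathbb Ef_j\big(x+\sigma G/\sqrt k\big)\le f_j(x)+\frac{\sigma^2}{2k}f_j''(x)+\lambda\sigma^3k^{-3/2}.$$
Subtract the second inequality at $x=Z_{j-1}$ from the first, take expectations, and sum over $j$. The linear terms vanish by the martingale property. With (10), we obtain
$$\mathbb E\phi(Z_k)-\mathbb Ef_0(Z_0)\ge-o(1).$$
Now $\mathbb E\phi(Z_k)\le s^q$ and $f_0(Z_0)\ge f_0(0)=\mathbb E\phi(\sigma G)$. Hence $\mathbb E\phi(\sigma G)\le s_*^q$. Letting $\phi''$ increase to $q(q-1)|x|^{q-2}$ gives $\sigma^q\gamma_q^q\le s_*^q$, a contradiction. ∎

**Theorem 8 (Bounded moments).** *For every $2\le q<\infty$,*
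$$\sup_{n,\,\mathcal F}\ \frac{R_q^{\rm na}}{R_q^{\rm ad}}\ =\ \sup_{n,\,\mathcal F}\ \frac{R_q^{\rm lin}}{R_q^{\rm ad}}\ =\ \gamma_q^2 .$$
*The suprema are unchanged if adaptive schemes are limited to two rounds.*

*Proof.* Theorem 3 gives the upper bound and settles $q=2$. For $q>2$, use the parameters and rule above. Every law in $\mathcal M_q$ satisfies
$$\mathbb Es^q\le1+1/M,\qquad\mathbb Es^2\le1+1/M,\qquad\mathbb E\bar y_0^2\le(M+1)^{2/q}.$$
Also, $(r^2-K)_+\le K^{1-q/2}|r|^q$. Average the bound of Lemma 5 over $y$ and apply Lemma 7. For fixed $k$, $\varepsilon$, and $K$,
$$\limsup_{M\to\infty}\,(M+1)^2R_q^{\rm ad}\le\frac{\gamma_q^{-2}+2\varepsilon_k}k+\varepsilon+\frac{C_q}{\alpha}K^{1-q/2}.$$
The last two terms vanish as $\varepsilon\to0$ and $K\to\infty$.

Since $m/k\to0$, Lemma 4 gives $(M+1)^2R_q^{\rm na}\ge(1-o(1))\,2\Theta/(\pi k)$ for fixed $\Theta$, uniformly in $M$. Take the ratio, let $k\to\infty$, and then let $\Theta\to\pi/2$. ∎

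The class $\mathcal M_q$ bounds the moment in expectation. Requiring the bound for every population changes the answer by at most an absolute constant.

**Corollary 9 (Deterministic populations).** *Let $2\le q<\infty$, and define the risks by a supremum over fixed $y$ with $|y|_q\le1$. Then the supremum of the ratio of nonadaptive to adaptive risk lies in $[\gamma_q^2,16\gamma_q^2]$.*

*Proof.* The populations in Lemma 4 have entries $\pm1$, and restricting the class cannot increase the adaptive risk. Thus the lower bound of Theorem 8 persists.

For the upper bound, take $g$ as in Theorem 3 and $t=2^{1/q}\gamma_q$. By Markov's inequality, the event $E=\{|g|_q\le t\}$ has probability at least $1/2$. Run a scheme of risk $R$ on $g/t$. By Lemma 2, the error $t\hat\mu-\bar g$ has density at most $(2\pi V_q)^{-1/2}$. Given $E$, its density is at most twice this number. A variable with density at most $\beta$ has second moment at least $1/(12\beta^2)$. Hence $t^2R\ge\pi V_q/24$, so $V_q\le16\gamma_q^2R$. Lemma 1 completes the proof. ∎

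## 7 Snowball Sampling

The hierarchical constraint is artificial, and our scheme observes nearly the whole population. Neither feature is needed for a logarithmic gap.

Take a directed graph with a seed vertex, a value in $[-1,1]$ at every vertex, and a budget $B$. A *snowball scheme* starts at the seed and visits at most $B$ further vertices, each an out-neighbor of a visited vertex. It estimates the mean over all vertices. The graph is known. Theorem 3 applies to the family of subsets of such samples, so adaptivity gains at most a logarithmic factor on any graph.

**Theorem 10 (Snowball sampling).** *There is an absolute constant $c_1>0$ with the following property. For infinitely many $\nu$, there are a directed acyclic graph on $\nu$ vertices, a seed, and a budget for which every nonadaptive snowball scheme has risk at least $c_1\ln\nu$ times that of some adaptive snowball scheme.*

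*Proof.* Start from the hierarchical constraint $\mathcal F$ on $n$ units in the proof of Theorem 6. Put $U=n(n+1)+1$ and $\Lambda=4^kU$. A *road* is a directed path, and its length is its number of vertices. Arcs enter a road only at its first vertex and leave it only from its last. The graph has three parts.

1. Each unit has a *hub* vertex, with arcs to $T$ private *leaves*.
2. Each cluster of depth $j<k$ has a road of length $\Lambda4^{-j}/2$, which leads to the roads of its children. Each cluster of depth $k$ has a road of length $\Lambda4^{-k}$, which leads to the hubs of its units. The roads of a cluster of depth $j$ and its descendants thus have total length $\Lambda4^{-j}$.
3. Each tree has a *ladder* with $m$ stages. A stage has one road of length $2\Lambda$ for each unit of the tree. This road leads to the hub of that unit and to every road of the next stage. The seed leads to every road of the first stage. Every road of the last stage leads to the road of the root cluster.

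The number $\nu_0$ of vertices other than leaves is polynomial in $n$. Take $T=\nu_0$, so that $\nu=(n+1)\nu_0$ and $\ln\nu=O(k)$. Set
$$F=(2m+1)\Lambda,\qquad B=(M+1)F-\Lambda+U-1.$$

*Nonadaptive schemes.* We claim that the set $A$ of units with visited hubs always belongs to $\mathcal F$. All road lengths are multiples of $U$, so the completed roads have total length at most $(M+1)F-\Lambda$. Define the *saving* of a tree as $F$ minus the length of its completed roads. The savings sum to at least $\Lambda$.

A tree with more than $m$ completed ladder roads has negative saving, so discard such trees. In a remaining tree, a cluster whose road is incomplete contains at most $m$ units of $A$. If the root of such a tree has an incomplete road, then it witnesses (2). Otherwise, each remaining tree has exactly $m$ completed ladder roads. Its saving is then $\sum_c\Lambda4^{-j(c)}$, summed over its maximal clusters with incomplete roads. Together, these clusters witness (2). This proves the claim.

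Give the leaves of unit $i$ the value $y_i$, and give all other vertices the value zero. The mean of the graph is $\frac n{n+1}\bar y$. By the claim, every nonadaptive snowball scheme has risk at least $R_\infty^{\rm na}/4$.

*The adaptive scheme.* Let $y_i'$ be the average value of $n$ independent uniform leaves of unit $i$. Run the scheme of Theorem 6 on $y'$. In each tree it enters, cross the ladder through the roads of the $m=k$ drawn units, using any route in tree $0$. Complete a cluster road only when needed to reach a queried unit that is not a probe. The roads of the hidden clusters and their descendants are never entered, which saves at least $\Lambda$. Hubs and leaves cost at most $n(n+1)=U-1$ visits. The scheme therefore respects the budget.

The mean $\bar y'$ differs from the mean of all leaves by at most $1/n$ in $L_2$. The latter differs from the mean of the graph by at most $2/n$. By (6) and $R_0\ge n^{-2}$, the risk is at most $(\sqrt{R_0}+3/n)^2\le16R_0$. Comparing with (5) gives a ratio of order at least $k$. ∎

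Theorems 3 and 10 answer the question of [4] about variants of snowball sampling, for the variants in which recruitment depends on observed values. Such recruitment can improve the worst-case error by an unbounded factor, but never by more than a logarithmic one.

## 8 Discussion

We determined how much adaptivity can help in estimating a population mean under an arbitrary constraint on the sample. It gives no benefit over $\mathcal M_2$, a factor of up to $\gamma_q^2$ over $\mathcal M_q$, and a factor of up to order $\log n$ for bounded values. The reason is the same in each case. On Gaussian data, the observed values say nothing about how predictable the rest of the population is. Under the hierarchical constraint, a population with the same variation and lighter tails must contain more predictable clusters, and two rounds of sampling are enough to find them.

Our examples are large, and we have not optimized their constants. They show that the general bounds cannot be improved, rather than predicting gains in a typical survey. Two questions remain: the leading constant in Theorem 6, and the size of the gap on restricted networks such as undirected graphs of bounded degree.
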